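# A Simpler Proof that Sampling Approximates Shapley Value in Monotone Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coalitional game, the *Shapley value* pays each player her average marginal contribution over all orders of arrival. A theorem of Liben-Nowell, Sharp, Wexler, and Woods concerns $n$-player games that are monotone and supermodular and are given by a value oracle. It states that averaging over $4n(n-1)/\varepsilon^2$ random orders estimates every player's value within a factor of $1\pm\varepsilon$, with probability at least $3/4$. We give a simpler proof, with the same algorithm and constants. It multiplies a player's contributions in two independent orders and then applies Markov's inequality once. It needs no bound on the range of the contributions, no extremal distribution, and no union bound. We also show that the same product leads to a different algorithm for these games, which makes $O(\varepsilon^{-2}n\log^2 n)$ oracle calls for $0<\varepsilon\le1$.

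## 1 Introduction

When a group of players cooperates, its members must agree on how to share the proceeds. The *Shapley value* [13] offers one answer: line the players up at random, and give each the expected amount that she adds to those ahead of her. The definition suggests an algorithm, which goes back to Mann–Shapley [12]: draw some random orders and take the average.

This algorithm can have large relative error if a player's value comes from orders that are almost never drawn. In this paper, we consider *monotone supermodular* games, in which contributions are nonnegative and can only grow as the coalition grows [14]. Here sampling is a fully polynomial-time randomized approximation scheme (FPRAS). This is the main theorem of Liben-Nowell et al. [9, Theorem 4], and our goal is to prove it with as little machinery as possible.

### 1.1 Related Work: Sampling in Supermodular Games

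The argument of Liben-Nowell et al. [9] has four steps. It bounds a player's contribution by $n$ times her Shapley value. It converts this range bound into a variance bound by comparison with an auxiliary two-valued random variable. It then applies Chebyshev's inequality to each player, and finishes with a union bound.

A note added to that paper reports an erroneous step, without identifying it, and refers to Maleki's thesis [10] for a correct proof of a version of the theorem. We have not been able to consult the thesis, so our comparisons do not extend to it. The variance bound claimed in [9] is true: it follows from the range bound by the Bhatia–Davis inequality [2], or directly from $E[X^2]\le(\max X)\,E[X]$ for $X\ge0$.

Chan–Kuang–Xue [4] start from the same range bound (their Fact 2.5) and use a Chernoff bound in place of Chebyshev's inequality. This stronger tool reduces the number of orders to $O(\varepsilon^{-2}n\log n)$, and so the number of oracle calls to $O(\varepsilon^{-2}n^2\log n)$.

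### 1.2 Related Work: Other Games and Techniques

Bachrach et al. [1] analyze sampling for games with payoffs in $\{0,1\}$. Maleki et al. [11] give additive guarantees when the range or variance of the contributions is known. Jimbo–Matsui [7] obtain an FPRAS for the saving games of minimum spanning trees, again by bounding the range.

The devices that we use are familiar from other settings. Applying Markov's inequality to a sum of squared errors is the standard vector form of Chebyshev's inequality. Combining independent random sets to study a monotone property is the idea behind the threshold theorem of Bollobás–Thomason [3]. In Section 4 we use importance sampling over coalition sizes, as in Zhou et al. [15], with a harmonic distribution like those of Kolpaczki et al. [8]. We also use the median trick of Jerrum–Valiant–Vazirani [6].

### 1.3 Our Results

Our main result is a short proof of the theorem of [9] at full strength (Theorem 2). We keep that paper's observation that a player does best by arriving last, but we apply it to the product of two independent samples. This gives the second-moment bound in one step, replacing the first two steps above. One application of Markov's inequality replaces the other two. The conclusion is slightly stronger than in [9]: the relative errors are at most $\varepsilon$ in Euclidean norm.

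The earlier argument is already short once repaired, so the saving in length is modest, and the second-moment bound itself is not new. But removing the range from the argument has a concrete benefit: the product also controls estimators whose range is too large to be useful. We use it to approximate the Shapley value of a monotone supermodular game with $O(\varepsilon^{-2}n\log n\log(n/\delta))$ oracle calls and failure probability at most $\delta$ (Theorem 4). We are not aware of an earlier bound for these games that is nearly linear in $n$.

Section 2 fixes notation. Section 3 contains the entire proof of the main theorem. Section 4 presents the algorithm with fewer oracle calls, and is not needed for Section 3.

## 2 Model and Definitions

A *game* on a set $N$ of $n$ players is a function $v:\mathscr P(N)\to\mathbb R$ with $v(\emptyset)=0$. We take $n\ge2$, since a lone player simply receives $v(N)$. Algorithms learn values of $v$ from an oracle. They may also perform arithmetic and draw from explicitly given finite distributions.

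For $S\subseteq N\setminus\{i\}$, the *marginal contribution* of $i$ to $S$ is
$$f_i(S)=v(S\cup\{i\})-v(S).$$
The game is *monotone* if $f_i(S)\ge0$ for all such $i$ and $S$. It is *supermodular* if $f_i(S)\le f_i(T)$ whenever $S\subseteq T\subseteq N\setminus\{i\}$. A player's marginal contribution in a permutation of $N$ is her marginal contribution to the set of players who precede her.

**Definition 1.** *The* Shapley value *is the vector $s$ with $s_i=E[X_i]$, where $X_i$ is the marginal contribution of $i$ in a uniformly random permutation.*

A vector $\overline s$ is an *$\varepsilon$-approximation* to $s$ if $|\overline s_i-s_i|\le\varepsilon s_i$ for every $i$. An *FPRAS* finds such a vector with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$.

## 3 Approximating the Shapley Value by Sampling Permutations

We analyze the same algorithm as [9].

**Algorithm SV-Sample [9, 12].** On input $v$ and $\varepsilon>0$:
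Draw $m=\lceil 4n(n-1)/\varepsilon^2\rceil$ independent, uniformly random permutations. For each player $i$, output the mean $\overline s_i$ of her $m$ marginal contributions.

Each permutation costs $n$ oracle calls, so the running time is polynomial in $n$ and $1/\varepsilon$.

**Theorem 2.** *If $v$ is monotone and supermodular, then* SV-Sample$(v,\varepsilon)$ *returns an $\varepsilon$-approximation to the Shapley value with probability at least $3/4$. Hence these games admit an FPRAS.*

*Proof.* Let $X_i$ and $X_i'$ be the marginal contributions of $i$ in two independent random permutations. By monotonicity, both are nonnegative. By supermodularity, $X_i'\ge X_i$ whenever $i$ is last in the second permutation, an event that has probability $1/n$ and is independent of $X_i$. Thus
$$s_i^2\;=\;E[X_iX_i']\;\ge\;\tfrac1n\,E[X_i^2].\tag{1}$$
If $s_i=0$, then (1) forces $X_i=0$, and the algorithm is exact for $i$. Summing over the other players, and using that $\overline s_i$ is a mean of $m$ independent copies of $X_i$, we get
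$$E\Big[\sum_i\Big(\frac{\overline s_i-s_i}{s_i}\Big)^{2}\Big]\;=\;\sum_i\frac{E[X_i^2]-s_i^2}{m\,s_i^2}\;\le\;\frac{n(n-1)}{m}\;\le\;\frac{\varepsilon^2}{4}.\tag{2}$$
By Markov's inequality, with probability at least $3/4$ the sum in brackets is at most $\varepsilon^2$, and then so is each of its terms. □

The bound $n(n-1)/m$ in (2) is attained. In the game where $N$ has value $1$ and all other coalitions have value $0$, we have $s_i=E[X_i^2]=1/n$, so (1) is an equality for every player.

## 4 Approximating the Shapley Value with Fewer Oracle Calls

In the game just described, an average over permutations has relative error below $1$ only if every player comes last at least once. This takes at least $n$ permutations, at $n$ oracle calls each. To do substantially better, we need a different estimator.

Inequality (1) kept only those outcomes in which $i$ is last in the second permutation. Keeping the other outcomes tells us which estimator to choose. Fix a player $i$. For $0\le k\le n-1$, let $S_k$ be a uniformly random $k$-element subset of $N\setminus\{i\}$. The position of $i$ in a random permutation is uniform, so
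$$s_i=\frac1n\sum_{k=0}^{n-1}E[f_i(S_k)].\tag{3}$$

**Lemma 3.** *If $v$ is monotone and supermodular, then*
$$s_i^2\;\ge\;\sum_{k=0}^{n-1}\frac{n-k}{n^2}\,E[f_i(S_k)^2].$$

*Proof.* Let $A$ and $B$ be the sets of players preceding $i$ in two independent random permutations. Both $f_i(A)$ and $f_i(B)$ are at least $f_i(A\cap B)$, which is nonnegative. Therefore
$$s_i^2\;=\;E[f_i(A)f_i(B)]\;\ge\;E[f_i(A\cap B)^2].$$
By symmetry, $A\cap B$ is distributed as $S_k$ when conditioned on having size $k$. It remains to bound the probability of each size.

The size of $A$ is uniform on $\{0,\dots,n-1\}$. Given $A$, the size of $A\cap B$ counts the members of $A$ who precede $i$ in the second permutation, so it is uniform on $\{0,\dots,|A|\}$. Hence
$$\Pr\big[|A\cap B|=k\big]\;=\;\sum_{a=k}^{n-1}\frac{1}{n(a+1)}\;\ge\;\frac{n-k}{n^2}.\qquad\square$$

The lemma suggests drawing size $k$ with probability inversely proportional to $n-k$. Write $H_n=1+\frac12+\dots+\frac1n$. A *weighted sample* for $i$ is obtained by choosing $k\in\{0,\dots,n-1\}$ with probability $1/((n-k)H_n)$, drawing $S_k$, and returning
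$$W_i=\frac{(n-k)H_n}{n}\,f_i(S_k).$$

**Algorithm SV-Weighted.** On input $v$, $\varepsilon$, and $\delta$:
Let $t=\lceil4H_n/\varepsilon^2\rceil$, and let $r$ be the least odd integer with $r\ge8\ln(n/\delta)$. For each player $i$, draw $r$ batches of $t$ weighted samples, all independently. Output the median of the $r$ batch means.

**Theorem 4.** *Let $v$ be monotone and supermodular, and let $0<\varepsilon\le1$ and $0<\delta<1$. Then* SV-Weighted$(v,\varepsilon,\delta)$ *makes $O(\varepsilon^{-2}n\log n\log(n/\delta))$ oracle calls, and returns an $\varepsilon$-approximation to the Shapley value with probability at least $1-\delta$.*

*Proof.* Each sample costs two oracle calls, for a total of $2nrt$. By (3) and Lemma 3,
$$E[W_i]=s_i\qquad\text{and}\qquad E[W_i^2]=H_n\sum_{k=0}^{n-1}\frac{n-k}{n^2}\,E[f_i(S_k)^2]\;\le\;H_n s_i^2.$$
If $s_i=0$, then $W_i=0$ and the output is exact. Otherwise, by Chebyshev's inequality, a batch mean misses $s_i$ by more than $\varepsilon s_i$ with probability at most $H_n/(t\varepsilon^2)\le1/4$.

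Let $F$ count the batches that miss. The median can miss only if $F\ge r/2$. By independence $E[3^F]\le(3/2)^r$, so Markov's inequality gives
$$\Pr[F\ge r/2]\;\le\;(\sqrt3/2)^r\;\le\;e^{-r/8}\;\le\;\delta/n.$$
Summing over the players completes the proof. □

Unlike the output of SV-Sample, these estimates need not add up to $v(N)$. If that property is wanted, run the algorithm with accuracy $\eta=\varepsilon/3$ and rescale the output to have sum $v(N)$, leaving it unchanged if it is zero. Since $\sum_i s_i=v(N)$, on success each rescaled estimate lies between $\frac{1-\eta}{1+\eta}s_i$ and $\frac{1+\eta}{1-\eta}s_i$. It is therefore within $\varepsilon s_i$ of $s_i$.

A range bound on $W_i$ would not give Theorem 4. Let $n$ be even, fix a set $T$ of $n/2$ players, and give a coalition value $1$ if it contains $T$ and value $0$ otherwise. A player $i\in T$ has $s_i=2/n$, while her weighted sample at the set $T\setminus\{i\}$ exceeds $H_n/2$. So $W_i$ can exceed its mean by a factor of $nH_n/4$, although its second moment is at most $H_ns_i^2$.

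We do not know whether the logarithmic factors in $n$ in Theorem 4 are necessary for an algorithm that chooses its oracle calls adaptively [cf. 5 for the general problem of adaptive mean estimation].
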